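# Exact adaptive minimax estimation of a non-parametric regression function for longitudinal data without a covariance model or a joint design density

Claude

*Autonomous unpublished manuscript*

**Summary.** Yao and Li (2013) showed that their local linear estimator loses nothing asymptotically from estimating a constant within-subject covariance matrix. We replace their benchmark by the best of all estimators that know the covariance, and we let the covariance be any measurable function of the covariates. The main assumptions are a bounded number of observations per subject, conditionally centred errors with a bounded conditional moment of order above 2, and positive upper and lower bounds on the pooled covariate density and the covariance eigenvalues. Covariates within a subject may be arbitrarily dependent. For each fixed distribution of this kind, and each cosine Sobolev ellipsoid of smoothness above 1/2, a single estimator attains the exact asymptotic minimax integrated risk of the normal model with known covariance. If pairs of covariates have densities apart from ties and countably many fixed lags, we evaluate this risk and obtain the attainable variance bound of the normal model at almost every point. For general designs, the normalized minimax risk need not converge.

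*Keywords*: Adaptive estimation; Longitudinal data; Minimax risk; Pinsker constant; Scheduled visits

## 1. Introduction

The errors in repeated measurements on one subject partly predict each other, and a regression estimator can gain accuracy by exploiting this. For a parametric mean the standard tool is the generalized estimating equation of Liang and Zeger (1986). For independent heteroscedastic data, Robinson (1987) showed that the best weights can even be learned without smoothness assumptions on the variance function.

Less is known for the non-parametric model
$$y_{ij}=m(x_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J_i,\tag{1}$$
with independent subjects. Lin and Carroll (2000) found that kernel estimating equations do best by ignoring the correlation. Wang (2003) introduced a marginal kernel method that does benefit from it. Chen and Jin (2005) and Chen *et al.* (2008) developed weighted local polynomial smoothers, the latter with a linear minimax property under a correctly specified correlation. Zhu *et al.* (2008) and Ma (2012) analysed spline methods. Li (2011) and Cheng *et al.* (2016) estimated smooth covariance functions in semiparametric models. Shimizu (2024) studied kernel smoothers under general cluster sampling, and Cai and Yuan (2011) and Patilea and Saidi (2026) obtained minimax rates.

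Yao and Li (2013) combined the Cholesky decomposition with profile least squares. For $J_i=J$ and a constant covariance $\Sigma$, their theorem 1 gives the usual local linear bias and the variance
$$\frac{\nu_0}{nh}\Big\{\sum_{j=1}^J f_j(x_0)d_j^{-2}\Big\}^{-1}.\tag{2}$$
Here $h$ is the bandwidth, $\nu_0=\int K^2$ for the kernel $K$, $f_j$ is the density of $x_{ij}$ and $d_j^2$ is the $j$th innovation variance. This is the variance that their estimator would have with $\Sigma$ known. Wang's variance is smaller, with the diagonal entry $\sigma^{jj}$ of $\Sigma^{-1}$ in place of $d_j^{-2}$. Theorem 2 of Yao and Li (2013) lets the covariance depend on the covariates, but its smallest variance requires a correct working covariance.

These efficiency statements have three limitations. They compare estimators within restricted families. They need a correct covariance model. Finally, expression (2) and Wang's variance involve only the marginal densities, although the joint design matters. For example, if the covariate is age and visits are a year apart, the same few values of $m$ always appear together in a subject.

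We remove these limitations, under the boundedness and moment assumptions listed in the summary. Theorem 1 identifies the exact asymptotic minimax integrated risk for normal errors and known covariance, whatever the joint design. It also shows that one estimator attains this risk without normality and without knowing the covariance, the design or the smoothness. Theorem 2 evaluates the risk for designs made of densities, ties and fixed lags, and shows that no limiting constant exists in general. Theorem 3 gives the pointwise limit that replaces expression (2). To our knowledge, exact minimax risks have not been available for such designs.

Several ingredients are borrowed. Gaussian least favourable priors on ellipsoids are due to Pinsker (1980). Nussbaum (1985) and Efromovich and Pinsker (1996) obtained exact constants for regression with independent errors. The duality between minimax linear and Bayes rules is classical (Pilz, 1986), and Pathak *et al.* (2024) showed that a trace functional like ours determines minimax risks in general random-design linear models up to a constant factor. Learning weights without smoothness follows the idea of Robinson (1987), and selection on held-out data is standard (Wegkamp, 2003).

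Section 2 presents the estimators and the theorems. Section 3 evaluates the bounds in three examples, and Section 4 discusses their scope. Conditions and proofs are collected in Appendix A.

## 2. New estimation procedures

Write $\mathbf x_i$, $\mathbf y_i$ and $\boldsymbol\varepsilon_i$ for the vectors of subject $i$, with $x_{ij}\in[0,1]$ and $J_i\le J$. The length $J_i$ is regarded as part of $\mathbf x_i$, so the data may be unbalanced. Let $\Sigma(\mathbf x_i)=\operatorname{cov}(\boldsymbol\varepsilon_i\mid\mathbf x_i)$, and let $g(\mathbf x_i)$ denote the vector with entries $g(x_{ij})$. Define the information operator $\mathcal A$ on $L^2[0,1]$ by
$$\langle g_1,\mathcal Ag_2\rangle=E\{g_1(\mathbf x_1)^{\rm T}\Sigma(\mathbf x_1)^{-1}g_2(\mathbf x_1)\}.$$

We use the basis $\psi_1=1$, $\psi_l(x)=\sqrt2\cos\{\pi(l-1)x\}$ for $l\ge2$, and the ellipsoids
$$\mathcal W(s,Q)=\Big\{m=\sum_l\theta_l\psi_l:\ \sum_l(\pi l)^{2s}\theta_l^2\le Q\Big\}.$$
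Let $A_q$ be the leading $q\times q$ block of $\mathcal A$ in this basis, and let $\Lambda=\operatorname{diag}\{(\pi l)^{2s}:l\le q\}$. For non-negative definite $q\times q$ matrices $\Gamma$ and $A$, put $V(\Gamma,A)=\Gamma(I+nA\Gamma)^{-1}$ and
$$r_n(A)=\max\{\operatorname{tr}V(\Gamma,A):\Gamma\ge0,\ \operatorname{tr}(\Lambda\Gamma)\le Q\},\qquad R_n=\sup_q r_n(A_q).\tag{3}$$
The matrix $V$ is the posterior covariance for a normal prior with covariance $\Gamma$ and data with information $nA$. The maximization is a convex optimization problem. Its solution need not be diagonal, because the design can couple different frequencies.

### 2.1. Weighted series estimate

Divide the subjects into three groups. The first and third have $n_0=\lceil n/\log n\rceil$ members each, and the second has $n'=n-2n_0$. Put $p=\lceil n/\log^4n\rceil$, and let $B_{iq}$ be the $J_i\times q$ matrix with entries $\psi_l(x_{ij})$. The Gram matrix of a group is its average of $B_{ip}^{\rm T}B_{ip}$. All fits from a group are set to zero if that matrix has an eigenvalue below $1/n$.

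*Step 1.* In the first group, regress the responses on the first $\lceil\log n\rceil$ basis functions by ordinary least squares, obtaining residual vectors $\hat{\boldsymbol\varepsilon}_i$. Partition each cube $[0,1]^j$, $j\le J$, into dyadic cells of side $2^{-\ell_n}$, where $\ell_n=\lfloor J^{-1}\log_2\log n\rfloor$. Let $\hat\Sigma(\mathbf x)$ be the average of $\hat{\boldsymbol\varepsilon}_i\hat{\boldsymbol\varepsilon}_i^{\rm T}$ over the cell containing $\mathbf x$, or the identity if the cell is empty. Clip its eigenvalues to $[1/b,b]$ and call the inverse $W(\mathbf x)$.

*Step 2.* With sums over the second group and $q\le p$, compute
$$\hat A_q=\frac1{n'}\sum_iB_{iq}^{\rm T}W(\mathbf x_i)B_{iq},\qquad \tilde\theta_q=\hat A_q^{-1}\frac1{n'}\sum_iB_{iq}^{\rm T}W(\mathbf x_i)\mathbf y_i.$$

*Step 3.* Let $\hat\Gamma$ be the maximizer of least Frobenius norm in the definition of $r_n(\hat A_q)$. Estimate the first $q$ coefficients by
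$$\hat S\tilde\theta_q,\qquad \hat S=nV(\hat\Gamma,\hat A_q)\hat A_q,\tag{4}$$
and the others by zero.

#### 2.1.1. Tuning parameter selection

Estimate (4) depends on $(s,Q,q,b)$. Let $s$ and $Q$ range over $\{i/\log^2n:1\le i\le\log^3n\}$, $q$ over the powers of 2 up to $p$, and $b$ over the positive integers up to $\log n$. This gives $O(\log^8n)$ candidates. Let $\check m$ be the ordinary least squares fit on $\psi_1,\dots,\psi_p$ in the third group. Our estimator $\hat m$ is the candidate closest to $\check m$ in $L^2[0,1]$.

For pointwise inference we smooth the fit from step 2. With $K_h=h^{-1}K(\cdot/h)$, let $\mathbf c$ contain the first $p$ coefficients of $h^{1/2}K_h(\cdot-x_0)$, and put
$$\tilde m(x_0)=h^{-1/2}\mathbf c^{\rm T}\tilde\theta_p.$$

### 2.2. Theoretical comparison

The distribution of $(\mathbf x_i,\boldsymbol\varepsilon_i)$ is fixed as $n\to\infty$. Conditions 1 and 2 in Appendix A are the boundedness and moment assumptions listed in the summary. They require neither a joint density nor any continuity.

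**Theorem 1.** Let conditions 1 and 2 hold, and let $s>1/2$ and $Q>0$. Then $R_n\asymp n^{-2s/(2s+1)}$, and the following statements hold.

(a) The estimator $\hat m$ satisfies
$$\sup_{m\in\mathcal W(s,Q)}E\int_0^1(\hat m-m)^2\le\{1+o(1)\}R_n.$$

(b) If the errors are conditionally normal, then
$$\inf_T\sup_{m\in\mathcal W(s,Q)}E\int_0^1(T-m)^2=\{1+o(1)\}R_n.$$
The infimum is over all estimators, including those that use $s$, $Q$, $\Sigma(\cdot)$ and the design distribution.

To evaluate $R_n$, suppose that there is a countable additive group $\mathcal T$ of lags such that each pair $(x_{ij},x_{ij'})$ has a density off the lines $x_{ij'}-x_{ij}\in\mathcal T$. This is condition 3. It covers joint densities, ties, fixed visit schedules with or without missed visits, and mixtures of these.

Write $\sigma^{jj'}(\mathbf x)$ for the entries of $\Sigma(\mathbf x)^{-1}$. For $t\in\mathcal T$ define $a_t$ by
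$$\int g\,a_t=E\sum_{j,j'}g(x_{1j})\,\sigma^{jj'}(\mathbf x_1)\,1(x_{1j'}-x_{1j}=t)$$
for all bounded $g$. With $\mathcal T_x=\{t\in\mathcal T:x+t\in[0,1]\}$, set
$$G(x)=\{a_{t'-t}(x+t)\}_{t,t'\in\mathcal T_x},\qquad v(x)=\{G(x)^{-1}\}_{00}.\tag{5}$$
Thus $G(x)$ is the information matrix for the values of $m$ that are linked to $x$ through lags. It may be infinite, but lemma 4 shows that it is bounded and boundedly invertible for almost every $x$. Finally, let
$$P(s,Q)=\{Q(2s+1)\}^{1/(2s+1)}\Big\{\frac{s}{\pi(s+1)}\Big\}^{2s/(2s+1)}$$
be Pinsker's constant.

**Theorem 2.** Let $s>1/2$ and $Q>0$, and define $v_n$ by $R_n=P(s,Q)(v_n/n)^{2s/(2s+1)}$.

(a) Under conditions 1–3, $v_n\to\int_0^1v(x)\,{\rm d}x$.

(b) There is a design with $J_i=2$ and uniform marginals that has the following property. If $\Sigma$ is constant with unit variances and correlation $\rho\in(-1,1)$, then both $(1-\rho^2)/2$ and $1/2$ are limit points of $v_n$.

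The two values in part (b) correspond to Wang's variance and to working independence. For one fixed distribution, the attainable gain from the correlation therefore appears and disappears infinitely often as $n$ grows. In particular, $R_n$ in theorem 1 cannot be replaced by a constant times a power of $n$.

For the pointwise result, put $m_h(x_0)=\int K_h(x-x_0)m(x)\,{\rm d}x$. Let $\mathcal C(L)$ consist of the twice continuously differentiable functions with $|m|,|m'|,|m''|\le L$. We say that a limit holds *uniformly* if it holds along every sequence in $\mathcal C(L)$, for every $L$. Condition 4 is a standard kernel condition, together with $h\to0$ and $nh^2\to\infty$.

**Theorem 3.** Let conditions 1, 2 and 4 hold, and fix $b\ge1/\kappa$, where $\kappa$ is the constant in those conditions.

(a) If $\Sigma(\cdot)$ is continuous, for instance constant, then for every $x_0\in(0,1)$, uniformly,
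$$(nh)^{1/2}\{\tilde m(x_0)-m_h(x_0)\}/(\mathbf c^{\rm T}A_p^{-1}\mathbf c)^{1/2}\to N(0,1).$$
The same holds with $\hat A_p$ in place of $A_p$.

(b) If condition 3 holds and $\Sigma(\cdot)$ is only measurable, then for almost every $x_0$, uniformly,
$$(nh)^{1/2}\{\tilde m(x_0)-m_h(x_0)\}\to N\{0,\nu_0v(x_0)\},$$
and $\mathbf c^{\rm T}\hat A_p^{-1}\mathbf c\to\nu_0v(x_0)$ in probability.

(c) In the setting of part (b), let the errors be conditionally normal and let $h\asymp n^{-1/5}$. If $T_n$ is any estimator such that $(nh)^{1/2}\{T_n-m_h(x_0)\}$ converges uniformly to a fixed law, then that law has variance at least $\nu_0v(x_0)$.

For balanced data with constant $\Sigma$, continuous marginal densities and bounded pairwise densities, parts (b) and (c) hold at every $x_0\in(0,1)$.

For a fixed $m\in\mathcal C(L)$ we have $m_h(x_0)=m(x_0)+\frac12m''(x_0)h^2\int t^2K(t)\,{\rm d}t+o(h^2)$. The bias is therefore the same as in Yao and Li (2013).

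If all pairs have densities, we may take $\mathcal T=\{0\}$. For balanced data and constant $\Sigma$, this gives
$$v(x_0)^{-1}=\sum_jf_j(x_0)\sigma^{jj}=\sum_jf_j(x_0)\Big(d_j^{-2}+\sum_{j'>j}\phi_{j'j}^2d_{j'}^{-2}\Big),$$
where the $\phi_{j'j}$ are the Cholesky autoregressive coefficients. This recovers Wang's variance. When all $f_j(x_0)>0$, it is strictly below expression (2) unless $\Sigma$ is diagonal. What theorems 1 and 2 add for such designs is exact adaptive optimality among all estimators, with no covariance model.

With lags, the Cauchy–Schwarz inequality gives $v(x)\ge1/a_0(x)$, and equality holds only if $a_t(x)=0$ for all $t\neq0$. The excess is the cost of estimating $m$ at the linked points.

## 3. Examples

The numbers below are evaluations of the asymptotic formulae, not simulation results.

### 3.1. Example 1

Take case II of example 1 in Yao and Li (2013): six independent uniform covariates, unit variances and exchangeable correlation 0.6. Then $\sum_jd_j^{-2}=10.53$, whereas $1/v=12.75$. Variance (2) is 21% above the attainable bound.

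### 3.2. Example 2

In their example 2, rescaled to $[0,1]$, the values $x_{i1}=x_{i2}$ and $x_{i3}=x_{i4}$ are independent and uniform. The correlations equal 0.6 and the variances are 0.04, 0.09, 0.01 and 0.16. Formula (5) gives
$$1/v=\sum_j\sigma^{jj}+2\sigma^{12}+2\sigma^{34}=235.0.$$
Their sums $\sum_jd_j^{-2}$ are 236.5 in the original order and 265.5 after reordering, and $\sum_j\sigma^{jj}=279.6$. All three exceed the available information. Their limit is stated for a fixed $m$. By theorem 3, part (c), no estimator achieves it uniformly in this design when $h\asymp n^{-1/5}$.

### 3.3. Example 3

Let the covariate be the phase in a cycle, with $x_{i1}$ uniform and $x_{ij}=x_{i1}+(j-1)/M$ modulo 1, for an integer $M\ge J$. For constant $\Sigma$, the matrix $G(x)$ is circulant. Diagonalizing it gives
$$v=\frac1M\sum_{z:\,z^M=1}\Big\{\sum_{j=1}^Jd_j^{-2}\Big|z^j-\sum_{j'<j}\phi_{jj'}z^{j'}\Big|^2\Big\}^{-1}.$$
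With $M=J=6$ and the covariance of example 1, we have $G=6\Sigma^{-1}$ and $1/v=6$. The marginals and the covariance are those of example 1, but the information is less than half as large.

## 4. Concluding remarks

Under conditions 1 and 2, ignorance of the covariance, the joint design and the smoothness has no first-order cost in integrated risk relative to the normal minimax benchmark. That benchmark depends on the joint design in a way that marginal densities do not capture.

The convergence is uniform in $m$, but we do not claim uniformity over all measurable covariance functions. The lower bounds concern normal errors, and smooth non-normal error laws may permit further gains, as Young *et al.* (2026) showed for independent data. The cosine ellipsoids impose boundary conditions when $s$ is large. The group sizes and the mesh were chosen for ease of proof, and we have not studied finite sample performance.

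## Appendix A: Proofs

*Condition 1.* The pairs $(\mathbf x_i,\boldsymbol\varepsilon_i)$ are independent with a common law that does not depend on $m$ or $n$, and $1\le J_i\le J$. The pooled density $f$, defined by $\int gf=E\sum_jg(x_{1j})$, exists and satisfies $\kappa\le f\le1/\kappa$ on $[0,1]$ for some $\kappa>0$.

*Condition 2.* We have $E(\boldsymbol\varepsilon_1\mid\mathbf x_1)=0$, the eigenvalues of $\Sigma(\mathbf x)$ lie in $[\kappa,1/\kappa]$, and $E(\|\boldsymbol\varepsilon_1\|^{2+\delta}\mid\mathbf x_1)$ is bounded for some $\delta>0$.

*Condition 3.* There is a countable additive group $\mathcal T\subset\mathbb R$ such that, for all $j\ne j'$, the law of $(x_{1j},x_{1j'})$ on the event $\{J_1\ge\max(j,j'),\ x_{1j'}-x_{1j}\notin\mathcal T\}$ is absolutely continuous.

*Condition 4.* The function $K$ is a symmetric probability density that is bounded and vanishes outside a bounded set. Also $h\to0$ and $nh^2\to\infty$.

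Conditions 1 and 2 give $\kappa^2I\le\mathcal A\le\kappa^{-2}I$. Throughout, $k=n^{1/(2s+1)}$, so that $k^{-2s}=k/n$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $P_q$ for the projection on $\psi_1,\dots,\psi_q$. Constants $C$ do not depend on $n$, on $q$ or on $m$ within the class considered.

**Lemma 1.** Let $A$ and $A'$ have eigenvalues in a fixed compact subset of $(0,\infty)$, and put $N=(nA)^{-1}$.

(a) We have $0\le V(\Gamma,A)\le N$ and
$$\operatorname{tr}V(\Gamma,A)=\min_S\big[\operatorname{tr}\{(I-S)\Gamma(I-S)^{\rm T}\}+\operatorname{tr}(SNS^{\rm T})\big].\tag{6}$$
Moreover $\operatorname{tr}V(t\Gamma,A)\ge t\operatorname{tr}V(\Gamma,A)$ for $0\le t\le1$, and $\operatorname{tr}V(\Gamma,\cdot)$ is convex on the non-negative definite matrices.

(b) We have $|r_n(A)-r_n(A')|\le Cn^{-1}q^{1/2}\|A-A'\|_F$ and $|\operatorname{tr}V(\Gamma,A)-\operatorname{tr}V(\Gamma',A)|\le Cn^{-1}\operatorname{rank}(\Gamma-\Gamma')$.

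(c) If $\Gamma$ attains $r_n(A)$ and $S=nV(\Gamma,A)A$, then $\|S\|\le C$, and
$$\|(I-S)\theta\|^2+\operatorname{tr}(SNS^{\rm T})\le r_n(A)\quad\text{whenever }\theta^{\rm T}\Lambda\theta\le Q.$$

(d) Under conditions 1 and 2, $R_n\asymp k/n$.

*Proof.* We have
$$V=N-N(\Gamma+N)^{-1}N=\Gamma^{1/2}(I+n\Gamma^{1/2}A\Gamma^{1/2})^{-1}\Gamma^{1/2}.$$
These forms give the bounds on $V$, concavity in $\Gamma$, convexity in $A$ and the rank inequality. Completing the square gives equation (6), with minimizer $S=\Gamma(\Gamma+N)^{-1}=nVA$. The first inequality in part (b) follows from
$$V(\Gamma,A)-V(\Gamma,A')=nV(\Gamma,A)(A'-A)V(\Gamma,A').$$

For part (c), $\|S\|\le\|A^{-1}\|\|A\|$. The derivative of $\operatorname{tr}V$ with respect to $\Gamma$ in the direction $\Delta$ is $\operatorname{tr}\{(I-S)\Delta(I-S)^{\rm T}\}$. At a maximizer it is non-positive for $\Delta=\theta\theta^{\rm T}-\Gamma$. Combining this with equation (6) proves the claim.

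For the upper bound in part (d), take $S$ in equation (6) to be the projection on the coordinates $l\le k$. For the lower bound, take $q=\lceil k\rceil$ and let $\Gamma$ be a small constant multiple of $I/n$. ∎

Let $\mathcal E$ be the event that all three Gram matrices have their eigenvalues in $[\kappa/2,2/\kappa]$. Let $\mathcal F$ be generated by the first group and all the covariates. Define $\hat M_q$ like $\hat A_q$, with $W\Sigma W$ in place of $W$.

**Lemma 2.** Let conditions 1 and 2 hold, and fix $s>1/2$, $Q$ and $b\ge1/\kappa$. The following statements hold uniformly over $m\in\mathcal W(s,Q)$ and $q\le p$.

(a) The probability of $\mathcal E^c$ decays faster than any power of $n$.

(b) On $\mathcal E$ we have $\tilde\theta_q=(\theta_1,\dots,\theta_q)^{\rm T}+\beta_q+\zeta_q$, where $E(\|\beta_q\|^21_{\mathcal E})\le Cq^{-2s}$. Given $\mathcal F$, the vector $\zeta_q$ has mean 0 and covariance $\hat A_q^{-1}\hat M_q\hat A_q^{-1}/n'\le CI/n'$. The same decomposition and bounds hold for the ordinary least squares fits, given the covariates, with $n_0$ in place of $n'$.

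(c) There are bounded functions $\omega_\ell$, decreasing to 0 almost everywhere, such that for every non-random $u\in\mathbb R^q$ and $g=\sum_lu_l\psi_l$,
$$E\|(\hat A_q-A_q)u\|^2+E\|(\hat M_q-A_q)u\|^2\le o(1)\|u\|^2+C\int\omega_{\ell_n}g^2.\tag{7}$$
If $\Sigma(\cdot)$ is continuous, then $\|\omega_\ell\|_\infty\to0$.

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012, theorem 1.1). Suppose that independent non-negative definite $p\times p$ matrices have norm at most $D$, and that the mean of their sum has extreme eigenvalues $\mu_-\le\mu_+$. Then the sum has spectrum in $[\mu_-/2,2\mu_+]$ except with probability at most $2p\exp\{-\mu_-/(8D)\}$. Here $D=2Jp$ and $\mu_-\ge\kappa n_0$, which proves part (a).

On $\mathcal E$, the eigenvalues of $\hat A_q$ and $\hat M_q$ are bounded away from 0 and $\infty$. Let $\beta_q$ and $\zeta_q$ be the weighted least squares coefficients of $m-P_qm$ and of the errors. A least squares projection does not increase the weighted empirical norm. Hence $E(\|\beta_q\|^21_{\mathcal E})\le C\|m-P_qm\|^2\le Cq^{-2s}$. The moments of $\zeta_q$ follow from condition 2. This proves part (b).

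For part (c), put $q_0=\lceil\log n\rceil$. By part (b) and the Cauchy–Schwarz inequality, the fit in step 1 has supremum error $O_p(q_0^{1/2-s}+q_0n_0^{-1/2})=o_p(1)$.

Let $\Sigma_\ell$ be the conditional expectation of $\Sigma(\mathbf x_1)$ given the dyadic cell of side $2^{-\ell}$. Put $\eta_\ell=\sup_{\ell'\ge\ell}\|\Sigma_{\ell'}-\Sigma\|^2$. By martingale convergence $\eta_\ell\downarrow0$ almost surely, and the convergence is uniform if $\Sigma$ is continuous. Define $\omega_\ell$ by $\int g\omega_\ell=E\{\eta_\ell(\mathbf x_1)\sum_jg(x_{1j})\}$. These functions have the stated properties.

Call a cell of side $2^{-\ell_n}$ heavy if its probability is at least $n^{-1}\log^2n$. Its expected count in the first group is then at least $\log n$. The weak law of large numbers applies uniformly over heavy cells, by the bounded moments of order $2+\delta$. Together with the supremum bound above, it gives $\hat\Sigma-\Sigma_{\ell_n}=o_p(1)$ on each heavy cell, with probability bounds that do not depend on the cell.

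Clipping is the Frobenius projection on a convex set that contains $\Sigma(\mathbf x)$, and inversion is bounded and Lipschitz on that set. Hence, for $\mathbf x$ in a heavy cell,
$$E\|W(\mathbf x)-\Sigma(\mathbf x)^{-1}\|^2\le o(1)+C\eta_{\ell_n}(\mathbf x).$$
There are $O(\log n)$ cells, so the others have total probability $o(1/p)$. Since $\|g(\mathbf x)\|^2\le2Jp\|u\|^2$, an independent copy $\mathbf x$ of $\mathbf x_1$ satisfies
$$E\{\|W(\mathbf x)-\Sigma(\mathbf x)^{-1}\|^2\|g(\mathbf x)\|^2\}\le o(1)\|u\|^2+C\int\omega_{\ell_n}g^2.$$

Now condition on the first group. By the Cauchy–Schwarz inequality and condition 1, the expected squared norm of the conditional mean of $(\hat A_q-A_q)u$ is at most $C$ times the last display. Its total conditional variance is at most $Cp\|u\|^2/n$. The same argument applies to $\hat M_q$, because $\|W\Sigma W-\Sigma^{-1}\|\le C\|W-\Sigma^{-1}\|$. ∎

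A *band* is an index set $I=\{l:\alpha k<l\le\beta k\}$ with fixed $0<\alpha<\beta$. Subscripts $I$ and $I^c$ denote blocks in the cosine basis.

**Lemma 3.** Let $\mathcal A$ be self-adjoint with spectrum in $[\kappa^2,\kappa^{-2}]$. Suppose that, along a sequence of values of $n$, every band satisfies
$$|I|^{-1}\operatorname{tr}\{(\mathcal A^{-1})_{II}\}\to\bar v,\qquad\|\mathcal A_{I^cI}\|_F^2=o(k).\tag{8}$$
Then $R_n\sim P(s,Q)(\bar v/n)^{2s/(2s+1)}$ along that sequence. The same holds for $r_n(A_q)$ if $q/k$ exceeds a sufficiently large constant.

*Proof.* Let $w(z)=\{1-(z/c_*)^s\}_+$ for $z>0$, where $c_*^{2s+1}=Q(s+1)(2s+1)/(s\pi^{2s}\bar v)$. Direct integration gives
$$\bar v\int(\pi z)^{2s}\frac{w}{1-w}=Q,\qquad \bar v\int w(1-w)=\frac{Q}{(\pi c_*)^{2s}},\qquad\bar v\int w=P(s,Q)\bar v^{2s/(2s+1)}.$$

For the upper bound, take $S=\operatorname{diag}\{w(l/k)\}$ in equation (6). The inverse of a principal block is at most the corresponding block of the inverse. Hence, for every $q$,
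$$r_n(A_q)\le Q(\pi c_*k)^{-2s}+\frac1n\sum_lw(l/k)^2(\mathcal A^{-1})_{ll}=\frac kn\Big\{\bar v\int w+o(1)\Big\}.$$
The last step uses assumption (8) and approximation of $w^2$ by step functions.

For the lower bound, the identity $\mathcal A\mathcal A^{-1}=I$ gives
$$(\mathcal A^{-1})_{II}-(\mathcal A_{II})^{-1}=-(\mathcal A_{II})^{-1}\mathcal A_{II^c}(\mathcal A^{-1})_{I^cI}.$$
The right-hand side has trace $o(k)$, so $\operatorname{tr}\{(\mathcal A_{II})^{-1}\}\sim\bar v|I|$.

Partition $(\eta,c_*-\eta]$ into finitely many short intervals. For the band $I$ of each interval, let $w_I$ be the value of $w$ at its right end point. Let $\Gamma$ be block diagonal with blocks
$$\Gamma_{II}=\frac{w_I}{n(1-w_I)}(\mathcal A_{II})^{-1},$$
and zero elsewhere. The block inequality used above now gives
$$\operatorname{tr}V(\Gamma,A_q)\ge\sum_I\operatorname{tr}\{(\Gamma_{II}^{-1}+n\mathcal A_{II})^{-1}\}=\frac1n\sum_Iw_I\operatorname{tr}\{(\mathcal A_{II})^{-1}\}$$
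for $q\ge c_*k$. After multiplication by $n/k$, the right-hand side tends to a Riemann sum for $\bar v\int w$. Likewise, $\limsup\operatorname{tr}(\Lambda\Gamma)$ is at most a Riemann sum for the integral that equals $Q$. Rescale $\Gamma$ to make it feasible, apply lemma 1, part (a), and let the mesh and $\eta$ tend to 0. ∎

We shall also use the following consequence of summing a geometric series. For every band, $0<x<1$ and $0\le y\le1$,
$$|I|^{-1}\sum_{l\in I}\psi_l(x)\psi_l(y)\to1(x=y),\tag{9}$$
and the left-hand side is bounded by 2 in absolute value.

**Lemma 4.** Let conditions 1–3 hold. For a bounded function $\varphi$ with bounded support and a finitely supported vector $z$ indexed by $\mathcal T_{x_0}$, put
$$\varphi[z](x)=h^{-1/2}\sum_tz_t\varphi\{(x-x_0-t)/h\}.$$

(a) For almost every $x_0$, all such $\varphi,z,z'$ and all integers $r\ge0$,
$$\langle\varphi[z],\mathcal A^r\varphi[z']\rangle\to\|\varphi\|^2z^{\rm T}G(x_0)^rz'\qquad(h\to0).$$
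In particular, $G(x_0)$ is symmetric with spectrum in $[\kappa^2,\kappa^{-2}]$.

(b) Assumption (8) holds with $\bar v=\int v$.

*Proof.* By condition 3,
$$(\mathcal Ag)(x)=\sum_{t\in\mathcal T_x}a_t(x)g(x+t)+\int a(x,y)g(y)\,{\rm d}y,\tag{10}$$
where $\sum_t|a_t(x)|+\int|a(x,y)|\,{\rm d}y\le J\kappa^{-2}$. Operators of this form are closed under composition. Indeed, two shifts compose to a shift, and every product that involves an integral term is again an integral term. Thus $(\mathcal A^rg)(x)=\int g\,{\rm d}\mu_x$, where the signed measures $\mu_x$ have uniformly bounded variation and $\mu_x$ has an atom of mass $\{G(x)^r\}_{0t}$ at $x+t$.

For part (a), it suffices to take $z$ and $z'$ to be the unit vectors at $t$ and $t'$. Put $\tau=t'-t$. Choose $x_0$ so that $x_0+t$ is an interior Lebesgue point of $x\mapsto\mu_x\{x+\tau\}$ and of each function
$$\gamma_i(x)=|\mu_x|\{y:0<|y-x-\tau|\le1/i\},\qquad i\ge1.$$
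Over all $r,t,t'$ and $i$, this excludes only a null set. The atom at $x+\tau$ contributes $\|\varphi\|^2\{G(x_0)^r\}_{tt'}+o(1)$ to the inner product. The remainder has upper limit at most $C\gamma_i(x_0+t)$ in absolute value for every $i$, and this bound tends to 0 as $i\to\infty$. The cases $r=0,1$ give the symmetry and the spectral bounds.

For part (b), limit (9) and dominated convergence give
$$|I|^{-1}\operatorname{tr}\{(\mathcal A^r)_{II}\}\to\int\{G(x)^r\}_{00}\,{\rm d}x.$$
Approximating the reciprocal function uniformly by polynomials on $[\kappa^2,\kappa^{-2}]$ proves the first half of assumption (8).

For the second half, apply equation (10) to $\psi_l$. The integral term tends to 0 in $L^2$ as $l\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence. Extend each $a_t$ by zero where $x+t\notin[0,1]$. Given $\eta>0$, keep finitely many lags and replace their $a_t$ by continuously differentiable functions, so that the sum changes by at most $\eta$ in $L^2$ for all $l$. By integration by parts, the $l'$th coefficient of the resulting function is at most $C_\eta/|l-l'|$ in absolute value for $l'\neq l$. Therefore
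$$\|\mathcal A_{I^cI}\|_F^2\le C\eta^2k+C_\eta\log k+o(k).$$
Since $\eta$ is arbitrary, this completes the proof. ∎

### A.1. Proof of theorem 1

The order of $R_n$ is given by lemma 1, part (d).

(a) Fix $H\ge1$ and an integer $b\ge1/\kappa$. For large $n$, the grid contains a point $(s',Q',q,b)$ with
$$s-\log^{-2}n\le s'\le s,\qquad Q\le Q'\le Q+\log^{-2}n,\qquad Hk\le q\le2Hk.$$
Let $m^*$ be the corresponding candidate, and let $r_n'$ be the functional (3) for $(s',Q')$. We have $\mathcal W(s,Q)\subset\mathcal W(s',Q')$. Also $(\pi l)^{2s}\le\{1+o(1)\}(\pi l)^{2s'}$ for $l\le q$. Lemma 1, part (a), therefore gives $r_n'(A_q)\le\{1+o(1)\}r_n(A_q)$.

By the rule for nearly singular Gram matrices, the second moments of $\|m^*\|$ and $\|\check m\|$ given the covariates are bounded by a power of $n$. By lemma 2, part (a), the event $\mathcal E^c$ thus contributes $o(1/n)$ to the expectations below.

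Summing inequality (7) over the coordinate vectors, and using $\psi_l^2\le2$, we obtain
$$E\|\hat A_q-A_q\|_F^2+E\|\hat M_q-A_q\|_F^2=o(q).$$
Write $\theta=(\theta_1,\dots,\theta_q)^{\rm T}$. The matrix $\hat S$ is $\mathcal F$-measurable. On $\mathcal E$, lemma 1, parts (b) and (c), and lemma 2, part (b), give
$$E\{\|\hat S(\theta+\zeta_q)-\theta\|^2\mid\mathcal F\}\le r_n'(A_q)+\frac{Cq^{1/2}}n\big(\|\hat A_q-A_q\|_F+\|\hat M_q-A_q\|_F\big)+o(q/n).$$
The right-hand side has expectation at most $r_n(A_q)+o(k/n)$.

The remaining errors are $\hat S\beta_q$ and $m-P_qm$. Their root mean squared norms are at most $CH^{-s}(k/n)^{1/2}$, with $C$ free of $H$. By Minkowski's inequality and $r_n(A_q)\le Ck/n$,
$$E\|m^*-m\|^2\le r_n(A_q)+\{CH^{-s}+o(1)\}k/n.$$

It remains to account for the selection. Let $Z$ be the maximum of $|\langle\check m-m,g\rangle|$ over the normalized non-zero differences $g$ between a candidate and $m^*$. Since $\|\hat m-\check m\|\le\|m^*-\check m\|$,
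$$\|\hat m-m\|^2-\|m^*-m\|^2\le2Z\|\hat m-m^*\|\le2Z(\|\hat m-m\|+\|m^*-m\|).$$
Hence $\|\hat m-m\|\le\|m^*-m\|+2Z$. The candidates lie in the range of $P_p$ and are independent of the third group. Lemma 2, part (b), therefore gives
$$EZ^2\le Cp^{-2s}+Cn_0^{-1}\log^8n=o(k/n).$$
We conclude that
$$\sup_{m\in\mathcal W(s,Q)}E\|\hat m-m\|^2\le r_n(A_q)+\{CH^{-s}+o(1)\}k/n.\tag{11}$$
The estimator does not depend on $H$, and $r_n(A_q)\le R_n\asymp k/n$. Letting $H\to\infty$ proves part (a).

(b) Only the lower bound is needed. Choose $q$ and a feasible $\Gamma$ with $\operatorname{tr}V(\Gamma,A_q)\ge R_n-1/n$. The matrix $\Lambda^{1/2}\Gamma\Lambda^{1/2}$ has at most $Qk^{1/2}$ eigenvalues above $k^{-1/2}$. Set these to zero and write the result as $\Lambda^{1/2}\Gamma'\Lambda^{1/2}$. By lemma 1, part (b),
$$\operatorname{tr}V(\Gamma',A_q)\ge R_n-Ck^{1/2}/n=\{1-o(1)\}R_n.$$

Fix $\eta\in(0,1)$. Give the first $q$ coefficients the prior $N\{0,(1-\eta)\Gamma'\}$ and set the others to zero. The posterior covariance is $V\{(1-\eta)\Gamma',\tilde A\}$, where $\tilde A=n^{-1}\sum_{i=1}^nB_{iq}^{\rm T}\Sigma(\mathbf x_i)^{-1}B_{iq}$ has mean $A_q$. By Jensen's inequality and lemma 1, part (a), the Bayes risk is at least $\{1-\eta-o(1)\}R_n$.

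Under the prior, $\theta^{\rm T}\Lambda\theta$ is a weighted sum of independent $\chi^2_1$ variables. The weights $g_i$ satisfy $\sum g_i\le(1-\eta)Q$ and $g_i\le k^{-1/2}$. For $t=k^{1/4}$ and large $n$,
$$\log E\exp(t\theta^{\rm T}\Lambda\theta)\le t\sum g_i+2t^2\sum g_i^2\le t(1-\eta)Q+2Q.$$
The prior probability of leaving $\mathcal W(s,Q)$ is therefore at most $\exp(2Q-\eta Qk^{1/4})$.

We may restrict attention to estimators with $\|T\|^2\le Q$, since projection on this ball does not increase the loss on $\mathcal W(s,Q)$. As $E\|\theta\|^4\le3Q^2$, the Cauchy–Schwarz inequality shows that parameters outside $\mathcal W(s,Q)$ contribute $o(1/n)$ to the average risk of such an estimator. Its maximum risk over $\mathcal W(s,Q)$ is thus at least $\{1-\eta-o(1)\}R_n$. Let $\eta\to0$. ∎

### A.2. Proof of theorem 2

Part (a) follows from lemmas 3 and 4.

For part (b), define a map $F$ on binary expansions as follows. It flips the first digit. For each $a\in\{20,20^2,\dots\}$, it exchanges the block of digits in positions $(a,2a]$ with the block in positions $(2a,3a]$. Up to null sets, $F$ is a measure-preserving involution of $[0,1]$ without fixed points.

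Let $x_{i1}$ be uniform, let $x_{i2}=F(x_{i1})$, and put $Ug=g\circ F$. Then $U$ is self-adjoint, $U^2=I$ and
$$\mathcal A=\frac{2(I-\rho U)}{1-\rho^2},\qquad\mathcal A^{-1}=\frac{I+\rho U}2.$$
We let $a\to\infty$ through the powers of 20, along two sequences of sample sizes.

*First sequence: $k\asymp2^{10a}$.* Since $F$ has no fixed points, limit (9) gives $\operatorname{tr}(U_{II})=o(k)$. The first half of assumption (8) therefore holds with $\bar v=1/2$.

Let $F_a$ act like $F$ on the first $3a$ digits and leave the others unchanged. Then $|F-F_a|\le2^{-20a}$, so $\|\psi_l\circ F-\psi_l\circ F_a\|\to0$ uniformly over a band. The map $F_a$ is a translation on each of $2^{3a}$ intervals. Hence $|\langle\psi_{l'},\psi_l\circ F_a\rangle|\le C2^{3a}/|l-l'|$ for $l'\ne l$, and
$$\|U_{I^cI}\|_F^2\le C2^{6a}\log k+o(k)=o(k).$$
Lemma 3 gives $v_n\to1/2$.

*Second sequence: $k\asymp2^{2a}$.* Fix a large $H$, and take $q$ as in inequality (11). Let $\Pi$ be conditional expectation given the first $9a/4$ digits. Then $U\Pi U$ is conditional expectation given the digits in positions $[1,5a/4]\cup(2a,3a]$. The two sets of positions have $3a/2$ elements in common. Since the digits are independent,
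$$\|\Pi U\Pi\|_F^2=\operatorname{tr}(\Pi U\Pi U)=2^{3a/2}=o(k).$$
Also $\|\psi_l-\Pi\psi_l\|\le Cq2^{-9a/4}\to0$ for $l\le q$. It follows that
$$\|P_qUP_q\|_F\le\|\Pi U\Pi\|_F+2\|(I-\Pi)P_q\|_F=o(k^{1/2}).$$

By lemma 1, part (b), $r_n(A_q)=r_n\{2(1-\rho^2)^{-1}I\}+o(k/n)$. Lemma 3, applied to a multiple of the identity, evaluates the right-hand side with $\bar v=(1-\rho^2)/2$. Finally, inequality (11) and theorem 1, part (b), applied with normal errors, give
$$r_n(A_q)\le R_n\le r_n(A_q)+\{CH^{-s}+o(1)\}k/n.$$
Letting $H\to\infty$ shows that $v_n\to(1-\rho^2)/2$. ∎

### A.3. Proof of theorem 3

The class $\mathcal C(L)$ lies in $\mathcal W(1,Q)$ for some $Q$, so lemma 2 applies with $s=1$. We work on $\mathcal E$. Because $ph\to\infty$, approximating $\varphi$ in $L^2$ by smooth functions shows that $\|(I-P_p)\varphi[z]\|\to0$. In the same way, $\|\mathbf c\|^2\to\nu_0$ at every interior point.

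By lemma 2, part (b),
$$(nh)^{1/2}\{\tilde m(x_0)-m_h(x_0)\}=n^{1/2}\mathbf c^{\rm T}\zeta_p+O_p(n^{1/2}/p).$$
Given $\mathcal F$, the leading term has the form $\sum_i\mathbf w_i^{\rm T}\boldsymbol\varepsilon_i$. Here $\sum_i\|\mathbf w_i\|^2$ is bounded away from 0 and $\infty$, and $\max_i\|\mathbf w_i\|^2\le Cp/n$. By Lyapunov's theorem, this term divided by its conditional standard deviation tends to $N(0,1)$. Its conditional variance is $(n/n')\mathbf c^{\rm T}\hat A_p^{-1}\hat M_p\hat A_p^{-1}\mathbf c$.

For any $u$ of bounded norm, we have $\hat A_p^{-1}\mathbf c-u=\hat A_p^{-1}(\mathbf c-\hat A_pu)$. Hence both $\mathbf c^{\rm T}\hat A_p^{-1}\hat M_p\hat A_p^{-1}\mathbf c$ and $\mathbf c^{\rm T}\hat A_p^{-1}\mathbf c$ differ from $u^{\rm T}A_pu$ by at most
$$C\{\|A_pu-\mathbf c\|+\|(\hat A_p-A_p)u\|+\|(\hat M_p-A_p)u\|\}.\tag{12}$$

(a) Take $u=A_p^{-1}\mathbf c$. By inequality (7) and $\|\omega_\ell\|_\infty\to0$, bound (12) is $o_p(1)$.

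(b) Take $x_0$ as in lemma 4. Require also that each $x_0+t$, $t\in\mathcal T_{x_0}$, is a Lebesgue point of every $\omega_\ell$ and that $\omega_\ell(x_0+t)\to0$. This excludes only a further null set.

Let $e_0$ be the unit vector at lag 0. Given $\eta\in(0,1)$, choose a finitely supported $z$ with $\|G(x_0)z-e_0\|\le\eta$. Let $u$ contain the first $p$ coefficients of $K[z]$. Lemma 4, part (a), with $r=0,1,2$, gives
$$\limsup\|A_pu-\mathbf c\|\le\nu_0^{1/2}\eta,\qquad u^{\rm T}A_pu\to\nu_0z^{\rm T}G(x_0)z=\nu_0v(x_0)+O(\eta).$$
For each fixed $\ell$, monotonicity of the $\omega_\ell$ gives
$$\limsup\int\omega_{\ell_n}K[z]^2\le\nu_0\sum_tz_t^2\omega_\ell(x_0+t),$$
and the right-hand side tends to 0 as $\ell\to\infty$. By inequality (7), the last two terms of bound (12) are $o_p(1)$. Letting $\eta\to0$ proves part (b).

(c) Take a smooth, compactly supported $\varphi\neq0$ and a finitely supported $z\neq0$. Consider the submodel $m=\lambda n^{-1/2}g$ with $g=\varphi[z]$. Since $h\asymp n^{-1/5}$, each fixed $\lambda$ gives a sequence in some $\mathcal C(L)$.

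Given the covariates, this is a normal shift model with information $n^{-1}\sum_ig(\mathbf x_i)^{\rm T}\Sigma(\mathbf x_i)^{-1}g(\mathbf x_i)$. This quantity has variance $O\{(nh)^{-1}\}$, and by lemma 4 its mean tends to $\iota=\|\varphi\|^2z^{\rm T}G(x_0)z$. The submodel is therefore locally asymptotically normal with information $\iota$. For large $n$ we have $(nh)^{1/2}m_h(x_0)=\lambda\gamma$, where $\gamma=z_0\int K\varphi$.

In such a model, the convolution theorem (Hájek, 1970) states that if the error of an estimator of $\lambda\gamma$ has a limit law free of $\lambda$, then that law has $N(0,\gamma^2/\iota)$ as a convolution factor. Its variance is thus at least
$$\frac{(\int K\varphi)^2}{\|\varphi\|^2}\,\frac{z_0^2}{z^{\rm T}G(x_0)z}.$$
The supremum over $\varphi$ and $z$ is $\nu_0v(x_0)$.

Finally, consider balanced data with constant $\Sigma$, continuous marginals and bounded pairwise densities. Then $\mathcal T=\{0\}$ and $\omega_\ell=0$. In equation (10), $a_0$ is continuous and $a(x,y)$ is bounded. Hence $\|\mathcal A\varphi[e_0]-a_0(x_0)\varphi[e_0]\|\to0$ at every interior point, and the proofs of parts (b) and (c) apply there. ∎
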